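# Antipodes are forced, not assumed

Claude

*Autonomous unpublished manuscript*

**Global optimality of complete real mutually unbiased bases for soft kernels**

| DIMENSIONS | NODES | COMPETITORS | KERNELS |
|---|---|---|---|
| every $d=4^k\ge256$ | $d(d+2)$ | all equal-weight rules of that size | soft (Section 2.2) |

## Abstract

A complete system of real mutually unbiased bases (MUBs), taken with both signs, gives $d(d+2)$ points on $S^{d-1}$. Its known energy optimality in dimensions above 16 requires the competing point set to be antipodal. We remove that requirement for an explicit, dimension-independent cone of smooth kernels, which we call *soft*. The cone contains the Gaussians $e^{-\alpha|x-y|^2}$ with $0<\alpha\le1/6$.

For every soft kernel and every $d=4^k\ge256$, the energy minimizers among all configurations of $d(d+2)$ points are exactly the complete MUB configurations. They are therefore the best equal-weight rules of that size for the spherical mean of a smooth, nondegenerate random network of any finite width and depth, at sufficiently small input scale. With the coordinate basis omitted, they are the best rules made of $d^2$ sign vectors.

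The proof is a single inequality showing that a departure from antipodality costs more than it can gain. In large dimensions, no polynomial two-point linear programming certificate can prove the result.

> **Central contribution.** For soft kernels in these dimensions, minimizing the error over arbitrary nodes forces antipodal pairs, orthonormal blocks and mutual unbiasedness.

> **Claim boundary.** This is not universal optimality. We aimed at the logarithmic, Coulomb and bias-free ReLU kernels and did not reach them: none is soft. The Kerdock construction [2] and the use of Hermite interpolation with positive definite kernels [3, 7, 8] are classical. The new ingredient is Theorem 2.

## 1. What the basis comparison left open

The report [1] proves that MUBs minimize ReLU-kernel quadrature risk among antipodal unions of orthonormal bases. It tests a few rules outside that class numerically. Whether an unrestricted choice of nodes could do better is a harder question, and three earlier results mark its difficulty.

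1. Among *antipodal* configurations, complete real MUBs are universally optimal. This follows from the projective theorem of Cohn and Kumar [3].
2. Antipodality cannot always be assumed. For $d=4$ the configuration is the 24-cell, which is not universally optimal on the sphere [5].
3. For $d=16$, Cohn, de Laat and Leijenhorst proved universal optimality on the sphere by a computer-assisted three-point bound [4]. They leave that question open for every $d>16$.

In the larger dimensions, optimality for *minimum distance* is known. It is proved in [4] through $d=1024$, and the current version of [4] credits Cheng with the remaining cases. For energy, linear programming gives asymptotic estimates for Kerdock codes [6]. We know of no published exact minimization, for a fixed kernel, that covers infinitely many of these dimensions and lies beyond the two-point bound.

### 1.1 Notation and standard of proof

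Throughout,
$$d\ge256,\qquad s=d^{-1/2},\qquad h=1-s^2,\qquad N=d(d+2),\qquad H(t)=t^2-s^2 .$$
A configuration $X$ is a list of $N$ unit vectors, with repetitions allowed. In a sum over ordered pairs of its entries, $t$ is their inner product and $H=H(t)$. The symbol $\sum'$ omits the diagonal.

A *complete MUB configuration* consists of $d/2+1$ pairwise unbiased orthonormal bases and their negatives. One exists whenever $d$ is a power of 4 [2]. Its off-diagonal inner products are $-1$, $\pm s$ and $0$.

No step below relies on a computer calculation.

## 2. Optimality without a symmetry assumption

### 2.1 From quadrature risk to energy

Let $f$ be a random function on the sphere with $\mathbb E f(x)f(y)=K(\langle x,y\rangle)$, and let $U,V$ be independent uniform points. By rotational invariance,
$$\mathbb E\Big(\frac1N\sum_{x\in X}f(x)-\mathbb E_Uf(U)\Big)^2=\frac{E_K(X)+NK(1)}{N^2}-\mathbb E K(\langle U,V\rangle),\qquad E_K(X)=\sum{}'K(t). \tag{1}$$
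So the best equal-weight rules are the minimizers of $E_K$.

### 2.2 Soft kernels

Let $K\in C^7[-1,1]$ satisfy $K(t)=\sum_j a_jt^j$ on $(-1,1)$, with $a_j\ge0$ for $j\ge1$. Put $c_*=K^{(6)}(1/16)/720$. Call $K$ **soft** if
$$K^{(6)}>0\ \text{ and }\ K^{(7)}\ge0\ \text{ on }[-1,1],\qquad a_5\ge6c_*,\qquad a_4\ge256c_* . \tag{2}$$
These conditions do not involve $d$.

For $K=e^{\beta t}$ with $\beta>0$, they read $\beta e^{\beta/16}\le1$ and $256\beta^2e^{\beta/16}\le30$. Both hold for $\beta\le1/3$. Hence $e^{-\alpha|x-y|^2}$ is soft for $0<\alpha\le1/6$.

### 2.3 The main theorem and the inequality behind it

**Theorem 1. Global optimality.** *Let $d\ge256$ be a dimension in which a complete MUB configuration exists, for example any power of 4 that is at least 256. Let $K$ be soft. A configuration of $d(d+2)$ points on $S^{d-1}$ minimizes $E_K$ if and only if it is a complete MUB configuration.*

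Lift each point to the traceless matrix $Q_x=xx^\top-I/d$, so that $\langle Q_x,Q_y\rangle=H$. Traceless symmetric matrices form a space of dimension $(d-1)(d+2)/2=hN/2$. The operator $\Phi=\sum_xQ_x\otimes Q_x$ on this space has trace $hN$, so its mean eigenvalue is 2. Define
$$\mathcal D=\|\Phi-2\,\mathrm{Id}\|_F^2=\sum H^2-2hN,\qquad \mathcal M=\sum tH^2 . \tag{3}$$
The kernels $t$, $H$, $tH$ and $tH^2$ are positive semidefinite by Schur's product theorem. In particular $\mathcal M\ge0$. For a complete MUB configuration, $\mathcal D$ and the full sums of these four kernels all vanish.

**Theorem 2. The pairing inequality.** *Let $\psi(t)=(6t+t^2)H(t)^2$. For every $d\ge256$ and every configuration of $N=d(d+2)$ points,*
$$\sum{}'\psi(t)+256\,\mathcal D\ \ge\ -5h^2N . \tag{4}$$
*Equality holds exactly for complete MUB configurations.*

Section 3 proves Theorem 2.

**Proof of Theorem 1.** Introduce the divided differences
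$$b_0=K[s,s,-s,-s,0],\qquad b_1=K[s,s,-s,-s,0,0],\qquad c=K[s,s,-s,-s,0,0,-1].$$
Let $P$ be the cubic Hermite interpolant of $K$ at $\pm s$. Newton's formula gives
$$K(t)=P(t)+H^2(b_0+b_1t+ct^2)+t^2(1+t)H^2\,\frac{K^{(7)}(\xi_t)}{7!} \tag{5}$$
for some $\xi_t\in[-1,1]$. The last term is nonnegative and vanishes at $-1$, $\pm s$ and $0$.

Modulo $H^2$ we have $t^{2l}\equiv s^{2l}+ls^{2l-2}H$. So $P$ is a constant plus a nonnegative combination of $t$, $H$ and $tH$. A complete MUB configuration $X_*$ therefore minimizes $E_P$.

Computing the divided differences termwise gives
$$b_0=\sum_{l\ge0}(l+1)s^{2l}a_{4+2l}\ge a_4,\qquad b_1=\sum_{l\ge0}(l+1)s^{2l}a_{5+2l}\ge a_5 .$$
Also $c=K^{(6)}(\xi)/720$ for some $\xi\le s\le1/16$, so $0<c\le c_*$. Thus $b_0\ge256c$ and $b_1\ge6c$. Summing (5) and using (3),
$$E_K(X)-E_K(X_*)\ \ge\ c\Big(\sum{}'\psi+256\mathcal D+5h^2N\Big)+(b_0-256c)\mathcal D+(b_1-6c)\mathcal M .$$
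Every term on the right is nonnegative. By Theorem 2, the first vanishes only for complete MUB configurations. ∎

## 3. Why the points must pair up

Moving two antipodal points slightly out of opposition raises their own contribution to (4). It may also lower their interactions with about $d^2$ other points. We must show that the first effect wins, even in a very irregular configuration where some points have no near-antipode.

Assume from now on that
$$\sum{}'\psi+256\mathcal D\le-5h^2N . \tag{6}$$
We show that $X$ is a complete MUB configuration. Such a configuration gives equality in (4), so this proves Theorem 2.

### 3.1 A frame bound

We have $\psi\ge-5H^2$ on $[-1,1]$, and (3) gives $\sum'H^2=\mathcal D+h^2N+2h(d+2)$. Hence (6) implies $251\mathcal D\le10(d+2)$.

Let $G_4(t)=t^4-\frac6{d+4}t^2+\frac3{(d+2)(d+4)}$ be the monic Gegenbauer polynomial of degree four. It is a positive semidefinite kernel on the sphere [8], and
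$$H^2=G_4+\frac{4(d-2)}{d(d+4)}H+\frac{2h}N .$$
Sum this over all pairs. Since $\sum H=\|\sum_xxx^\top-(d+2)I\|_F^2$,
$$\Big\|\sum_xxx^\top-(d+2)I\Big\|_F^2\le\frac{d(d+4)}{4(d-2)}\,\mathcal D\le0.0102\,(d+2)^2 .$$
Consequently, for every $e\in\mathbb R^d$,
$$s^2\sum_{y\in X}\langle e,y\rangle^2\le\tfrac98|e|^2 . \tag{7}$$

### 3.2 Pairs, singles and prices

Choose a maximal matching among pairs of points with inner product at most $-0.976$. Call each matched couple a *pair* and each remaining point a *single*. Two singles have inner product greater than $-0.976$.

Write a pair $p$ as $\{x,x'\}=\{e_p+z_p,\ e_p-z_p\}$ and put $\eta_p=|e_p|^2$. Then
$$\langle x,x'\rangle=-1+2\eta_p,\qquad \eta_p\le0.012,\qquad |z_p|\le1 .$$
Replace its two lifted vectors by
$$v_p=\frac{Q_x+Q_{x'}}{\sqrt2},\qquad o_p=\frac{Q_x-Q_{x'}}{\sqrt2}.$$
This leaves $\Phi$ unchanged. Moreover $|o_p|^2=1-\langle x,x'\rangle^2\le4\eta_p$ and $|v_p|^2=2h-|o_p|^2$.

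List the vectors $v_p$, $o_p$ and $Q_u$ ($u$ single) as $f_1,\dots,f_N$. Give them the prices
$$\lambda(v_p)=300\eta_p,\qquad\lambda(o_p)=5,\qquad\lambda(Q_u)=4.91,$$
and define
$$\Gamma=\sum_{i\ne j}\frac{\lambda_i+\lambda_j}2\langle f_i,f_j\rangle^2 .$$

**Lemma 3.** *We have $\Gamma\le256\mathcal D+\sum_iC_i$, where*
$$C_i=\lambda_i|f_i|^2(2-|f_i|^2)+\lambda_i^2|f_i|^2/500 .$$

**Proof.** Put $R_i=\sum_j\langle f_i,f_j\rangle^2$, $w_i=\lambda_i+\lambda_i^2/1000$ and $Y=\sum_iw_i\,f_i\otimes f_i$. Then
$$\|Y\|_F^2=\sum_{i,j}w_iw_j\langle f_i,f_j\rangle^2\le\sum_iw_i^2R_i .$$
Completing the square,
$$256\mathcal D\ge\langle\Phi-2\,\mathrm{Id},Y\rangle-\frac{\|Y\|_F^2}{1024}\ge\sum_i\Big[\Big(w_i-\frac{w_i^2}{1024}\Big)R_i-2w_i|f_i|^2\Big].$$
Since $0\le\lambda_i\le5$, we have $w_i-w_i^2/1024\ge\lambda_i$. Finally, $\sum_i\lambda_iR_i=\Gamma+\sum_i\lambda_i|f_i|^4$. ∎

We next show that $\Gamma$ covers all interactions outside the matching, apart from a small multiple of $\sum_p\eta_p$.

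### 3.3 Two pairs

Take distinct pairs $\{e\pm z\}$ and $\{e'\pm z'\}$, with $\eta=|e|^2$ and $\eta'=|e'|^2$. Set
$$\gamma=\langle e,e'\rangle,\quad\alpha=\langle e,z'\rangle,\quad\beta=\langle z,e'\rangle,\quad\tau=\langle z,z'\rangle,\quad\nu=\sqrt{\alpha^2+\beta^2+\gamma^2}.$$
Then $\alpha^2\le\eta$, $\beta^2\le\eta'$ and $|\gamma|\le(\eta+\eta')/2$.

For signs $\chi_1,\chi_2$, the four inner products are $t=\gamma+\chi_1\beta+\chi_2\alpha+\chi_1\chi_2\tau$. Thus $H=H_0+\chi_1H_1+\chi_2H_2+\chi_1\chi_2H_3$, where
$$H_0=\tau^2+\nu^2-s^2,\quad H_1=2(\gamma\beta+\alpha\tau),\quad H_2=2(\gamma\alpha+\beta\tau),\quad H_3=2(\gamma\tau+\alpha\beta).$$
The inner products $\langle v,v'\rangle$, $\langle o,v'\rangle$, $\langle v,o'\rangle$, $\langle o,o'\rangle$ equal $2H_0$, $2H_1$, $2H_2$, $2H_3$. Write $\operatorname{avg}$ for the average over the signs.

**Lemma 4.**
$$6\operatorname{avg}(tH^2)+150(\eta+\eta')H_0^2+2.5(H_1^2+H_2^2)+5H_3^2\ \ge\ 24s^2\gamma H_0-s^2\nu^2 .$$

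**Proof.** Direct expansion gives
$$\operatorname{avg}(tH^2)=\gamma\sum_{i=0}^3H_i^2+2\beta(H_0H_1+H_2H_3)+2\alpha(H_0H_2+H_1H_3)+2\tau(H_0H_3+H_1H_2).$$
Put $Z=\beta H_1+\alpha H_2$. The formulas for the $H_i$ yield
$$2\tau H_3=Z+\gamma(4H_0+4s^2-6\alpha^2-6\beta^2-4\gamma^2),\qquad 2\tau H_1H_2=\gamma(H_1^2+H_2^2)+2(\tau^2-\gamma^2)Z .$$
Substituting,
$$\begin{aligned}\operatorname{avg}(tH^2)-4s^2\gamma H_0={}&\gamma H_0(5H_0-6\alpha^2-6\beta^2-4\gamma^2)+\gamma(2H_1^2+2H_2^2+H_3^2)\\&+(3H_0+2\tau^2-2\gamma^2)Z+2H_3(\alpha H_1+\beta H_2).\end{aligned}\tag{8}$$

We have $\nu^2\le\max(H_0,0)+s\nu$. This is clear if $\nu\le s$, and otherwise it follows from $\nu^2\le H_0+s^2$. Hence
$$|5H_0-6\alpha^2-6\beta^2-4\gamma^2|\le5|H_0|+6s\nu .$$
Also $|\tau^2-\gamma^2|\le H_0+s^2$, so $|3H_0+2\tau^2-2\gamma^2|\le5|H_0|+2s^2$.

Six times the absolute value of (8) is therefore at most the sum of the left column of Table 1. Each row follows from the AM–GM inequality, with $\eta,\eta'\le0.012$ and $s^2\le1/256$.

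**Table 1. Error terms for two pairs.**

| Term | Upper bound |
|---|---|
| $6\lvert\gamma\rvert(5H_0^2+2H_1^2+2H_2^2+H_3^2)$ | $15(\eta+\eta')H_0^2+0.144(H_1^2+H_2^2)+0.072H_3^2$ |
| $36s\nu\lvert\gamma H_0\rvert$ | $5(\eta+\eta')H_0^2+0.39s^2\nu^2$ |
| $30\lvert H_0\rvert(\lvert\beta H_1\rvert+\lvert\alpha H_2\rvert)$ | $125(\eta+\eta')H_0^2+1.8(H_1^2+H_2^2)$ |
| $12s^2(\lvert\beta H_1\rvert+\lvert\alpha H_2\rvert)$ | $0.3(H_1^2+H_2^2)+0.47s^2\nu^2$ |
| $12\lvert H_3\rvert(\lvert\alpha H_1\rvert+\lvert\beta H_2\rvert)$ | $0.216(H_1^2+H_2^2)+4H_3^2$ |

The right column sums to
$$145(\eta+\eta')H_0^2+2.46(H_1^2+H_2^2)+4.072H_3^2+0.86s^2\nu^2 ,$$
which proves the lemma. ∎

Since $\psi\ge6tH^2$, each ordered couple $(p,q)$ of distinct pairs contributes at least $96s^2\gamma H_0-4s^2\nu^2$ to $\sum'\psi+\Gamma$.

The first of these terms is a positive semidefinite kernel on pairs, because $2\gamma H_0=\langle e_p\otimes v_p,\ e_q\otimes v_q\rangle$. Removing its diagonal gives
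$$96s^2\sum_{p\ne q}\gamma H_0\ge-48s^2\sum_p\eta_p|v_p|^2\ge-0.4\sum_p\eta_p . \tag{9}$$
For the second, $\sum_{y\in q}\langle e_p,y\rangle^2=2(\alpha^2+\gamma^2)$. By symmetry in $p$ and $q$,
$$4s^2\sum_{p\ne q}\nu^2\le4s^2\sum_p\ \sum_{y\text{ matched}}\langle e_p,y\rangle^2 . \tag{10}$$

### 3.4 Interactions with singles

Take a pair $\{e\pm z\}$ and a single $u$. Put $\alpha=\langle e,u\rangle$ and $\zeta=\langle z,u\rangle$. The two inner products are $t=\alpha\pm\zeta$. Here $H=H_0\pm H_1$, with $H_0=\alpha^2+\zeta^2-s^2$ and $H_1=2\alpha\zeta$. Also $\langle v,Q_u\rangle^2=2H_0^2$ and $\langle o,Q_u\rangle^2=2H_1^2$.

Since $\zeta^2\le|H_0|+s^2$,
$$6\operatorname{avg}(tH^2)=6\alpha(H_0^2+H_1^2+4\zeta^2H_0)\ge-30\sqrt\eta\,H_0^2-6\sqrt\eta\,H_1^2-24s^2|\alpha H_0| .$$
Use $30\sqrt\eta\le150\eta+1.5$, $6\sqrt\eta\le1$ and $24s^2|\alpha H_0|\le0.6H_0^2+s^2\alpha^2$. This gives
$$6\operatorname{avg}(tH^2)+\frac{300\eta+4.91}2H_0^2+\frac{5+4.91}2H_1^2\ge-s^2\alpha^2 .$$
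Counting both orders, the pair and the single contribute at least $-4s^2\langle e,u\rangle^2$ to $\sum'\psi+\Gamma$.

Two singles have $t>-0.976$, hence $6t+t^2>-4.91$. Their contribution is nonnegative.

Add these bounds to (9) and (10), and apply (7). The result is
$$\sum_{\text{not partners}}\!\!\!{}'\ \psi(t)+\Gamma\ \ge\ -(0.4+4.5)\sum_p\eta_p . \tag{11}$$

### 3.5 The final balance

By Lemma 3 and (11),
$$\begin{aligned}\sum{}'\psi+256\mathcal D+5h^2N\ \ge{}&\sum_{u\text{ single}}\big[5h^2-C(Q_u)\big]\\&+\sum_p\big[2\psi(-1+2\eta_p)+10h^2-C(v_p)-C(o_p)-4.9\eta_p\big].\end{aligned}\tag{12}$$

For a single,
$$C(Q_u)=h\big(4.91(1+s^2)+4.91^2/500\big)\le4.978h,\qquad 5h^2\ge4.980h .$$
So its bracket is strictly positive.

For a pair,
$$C(o_p)\le40.2\eta_p,\qquad C(v_p)\le600\eta_p(2s^2+4\eta_p)+360\eta_p^2\le37.9\eta_p .$$
On $[-1,-0.976]$ we have $H\ge0.9486$, and so
$$\psi'(t)=(6+2t)H^2+4t(6t+t^2)H\ge21.7 .$$
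Since $\psi(-1)=-5h^2$, it follows that $2\psi(-1+2\eta_p)+10h^2\ge86.8\eta_p$. The bracket of a pair is therefore at least
$$(86.8-40.2-37.9-4.9)\,\eta_p=3.8\,\eta_p .$$

By (6), the left side of (12) is nonpositive. Hence there are no singles and every $\eta_p$ is zero: **the configuration is antipodal.**

Odd terms between different pairs now cancel, and (6) becomes
$$\sum_{\text{not partners}}\!\!\!{}'\ t^2H^2+256\mathcal D\le0 .$$
So $\mathcal D=0$, and all inner products between different pairs lie in $\{0,\pm s\}$.

Choose one point from each pair. Since $\Phi=2\,\mathrm{Id}$, the Gram matrix of their lifts is an orthogonal projection. Its complementary projection is $(I+A)/d$, where $A$ is the adjacency matrix of the orthogonality graph.

A positive semidefinite zero–one matrix with unit diagonal is the Gram matrix of unit vectors that are pairwise equal or orthogonal. So $I+A$ is a direct sum of all-ones blocks. Idempotence forces each block to have size $d$. The chosen points thus form $d/2+1$ mutually unbiased orthonormal bases. This proves Theorem 2. ∎

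## 4. Consequences for quadrature

### 4.1 The rule with the missing basis

The carrier of [1] consists of the $d/2$ flat bases only, without the coordinate basis. Its nodes form a binary Kerdock code.

**Corollary 5.** *Let $d=4^k\ge256$ and let $K$ be soft. Among all lists of $d^2$ vectors in $\{\pm s\}^d$, the minimizers of $E_K$ are exactly the antipodal unions of $d/2$ mutually unbiased bases.*

**Proof.** Adjoin the $2d$ signed coordinate vectors. Every sign vector has inner product $s$ with $d$ of them and $-s$ with the other $d$. The energy therefore changes by a constant independent of the list. Apply Theorem 1, noting that the Kerdock construction attains its minimum. ∎

At $d=256$, Corollary 5 concerns the 65,536-point carrier, and Theorem 1 concerns its 66,048-point completion.

### 4.2 Smooth networks of finite width

Write a network as $f(x)=F(rWx)$, where $W\in\mathbb R^{n\times d}$ is standard Gaussian and $r>0$ is the input scale. The random function $F:\mathbb R^n\to\mathbb R$ is independent of $W$ and contains the biases and all later layers.

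**Corollary 6.** *Suppose that $F$ is $C^7$, and that for some $p$ the random variable*
$$\max_{j\le7}\ \sup_u\frac{\|D^jF(u)\|}{(1+|u|)^p}$$
*is square integrable. Suppose also that $m_j=\mathbb E\|D^jF(0)\|^2>0$ for $4\le j\le7$. Then there is an $r_0>0$, depending only on the law of $F$, with the following property. For $0<r\le r_0$ and every $d=4^k\ge256$, the $N$-node rules minimizing (1) are exactly the complete MUB configurations.*

**Proof.** The kernel is $K(t)=\mathbb E F(rg)F(rg')$, where $g,g'$ are standard Gaussian vectors with cross-covariance $tI$. It does not depend on $d$, and its Hermite expansion gives $a_j\ge0$. Gaussian integration by parts and dominated convergence give
$$K^{(j)}(t)=r^{2j}\,\mathbb E\langle D^jF(rg),D^jF(rg')\rangle=r^{2j}(m_j+o(1))$$
as $r\to0$, uniformly in $t$, for $j\le7$. So (2) holds for small $r$. ∎

The growth hypothesis holds for tanh, softplus and GELU networks with Gaussian parameters, at any finite depth. With independent nondegenerate Gaussian first-layer biases, the four numbers $m_j$ are positive unless $F$ is almost surely a polynomial of degree at most six.

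## 5. Why a two-point certificate cannot do this

Let $P_j$ be the Gegenbauer polynomials normalized by $P_j(1)=1$. The Delsarte–Yudin method [7, 3] takes a polynomial $q=\sum_jq_jP_j\le K$ with $q_j\ge0$ for $j\ge1$, and concludes that $E_K\ge N^2q_0-Nq(1)$.

**Proposition 7.** *For all sufficiently large $d=4^k$, no such bound is sharp for any soft kernel.*

**Proof.** Laplace's formula is $P_j(t)=\mathbb E(t+i\xi\sqrt{1-t^2})^j$, where $\xi$ is a coordinate of a uniform point of $S^{d-2}$. For $|t|\le s$, the modulus $\rho$ of the base satisfies $\rho^2\le s^2+\xi^2$ and $1-\rho^2\ge h(1-\xi^2)$. Also $j\rho^{j-7}\le7/(1-\rho)$ for $j\ge7$. Hence, uniformly in $j$ and in $|t|\le s$,
$$P_j(t)=O(s^6)\quad(j\ge6),\qquad |P_j(t)|+s|P_j'(t)|=O(s^7)\quad(j\ge7).$$

Suppose the bound is sharp. By Theorem 1, a complete MUB configuration attains it. For even $j\ge6$, each row sum of $P_j$ on that configuration is
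$$2+2(d-1)P_j(0)+d^2P_j(s)=2+O(s^2)>0 ,$$
so $q_j=0$.

Let $\Lambda$ be the divided difference at $s,s,-s,-s,0,0,-1$. Sharpness forces $q=K$ at these nodes, with tangency at the interior ones. So $\Lambda q=\Lambda K=c>0$.

On the other hand, $\Lambda$ kills polynomials of degree at most five. For odd $j\ge7$, the quintic Hermite interpolant of $P_j$ at $0,\pm s$ takes a value $O(s^{-5}s^7)$ at $-1$. Thus $h^2\Lambda P_j=-1+O(s^2)<0$. It follows that $\Lambda q\le0$, a contradiction. ∎

## 6. Limitations and next questions

1. **Kernel range.** The constants in (2) are not optimized, and the cone is narrow. The logarithmic, Coulomb and depth-32 ReLU kernels need a finer estimate than Section 3 supplies.
2. **Dimension.** Theorem 2 is proved only for $d\ge256$. The case $d=64$ is not covered.
3. **Weights and target.** The rules have equal weights, and Corollary 6 concerns the spherical mean. Smooth networks do not have the exact radial reduction used in [1].
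4. **The incomplete rule.** Corollary 5 restricts competitors to sign vectors. Removing that restriction would in particular exclude a real equiangular tight frame of $d^2/2$ lines, which would have lower energy by Jensen's inequality.

## 7. Conclusion

The comparison in [1] assumes antipodal pairs and orthonormal blocks, and derives mutual unbiasedness. For soft kernels and $d=4^k\ge256$, neither assumption is needed once the missing basis is restored. Among all equal-weight rules with $d(d+2)$ nodes, the best ones are exactly the complete real MUB configurations.

## References

[1] ely2sh. The missing basis was not the mechanism. ARC White-Box Estimation Challenge 2026, Phase 1.

[2] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75, 1997.

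[3] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20, 2007.

[4] H. Cohn, D. de Laat, and N. Leijenhorst. Optimality of spherical codes via exact semidefinite programming bounds. *arXiv:2403.16874*.

[5] H. Cohn, J. H. Conway, N. D. Elkies, and A. Kumar. The $D_4$ root system is not universally optimal. *Experimental Mathematics*, 16, 2007.

[6] P. G. Boyvalenkov, P. D. Dragnev, D. P. Hardin, E. B. Saff, and M. M. Stoyanova. Universal upper and lower bounds on energy of spherical designs. *arXiv:1509.07837*.

[7] V. A. Yudin. The minimum of potential energy of a system of point charges. *Discrete Mathematics and Applications*, 3, 1993.

[8] P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6, 1977.
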